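# A Note on the Chen–Powell Example for the Small-Label-First Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Powell constructed networks with $3m+2$ nodes and positive arc lengths on which Bertsekas' small-label-first strategy takes exponential time, provided that successors are examined in nonincreasing order of arc length. We prove their theorem, for the same networks and with the same exact scan counts, by one short induction. We also include a proof of their $O(|N|^2|A|)$ bound for nonnegative arc lengths examined in nondecreasing order.

**Key words:** Shortest Paths; Label Correcting Methods; Exponential Lower Bound

Consider a directed graph $G=(N,A)$ with origin $0$ and a nonnegative length $d_{ij}$ on each arc $(i,j)$. The shortest path methods discussed here keep a label $d(i)$ for every node $i$ and a queue $Q$ of nodes. Initially $d(0)=0$, all other labels are infinite, and $Q$ contains only the origin. As long as $Q$ is nonempty, an iteration does the following:

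(a) Take the top node $i$ out of $Q$.

(b) *Scan* $i$, that is, *offer* the value $d(i)+d_{ij}$ to each successor $j$ in turn. An offer smaller than $d(j)$ is *accepted*: it becomes the label of $j$, and $j$ enters $Q$ if it is absent. A node already in $Q$ keeps its place.

The running time depends on where entering nodes are placed. Placing them all at the bottom gives the $O(|N||A|)$ Bellman–Ford method [1]. The D'Esopo–Pape method [6] places previously scanned nodes on top, and it can take exponential time, as shown by Kershenbaum [5] and by Shier and Witzgall [7]. Bertsekas [2] introduced the *Small Label First* (**SLF**) rule:

> An entering node goes on top if $Q$ is empty or if its label is at most that of the current top node. Otherwise it goes to the bottom.

Chen and Powell [3] proved that **SLF** is also exponential in the worst case. Theirs is the only published proof we know of, and it uses two inductions. The first, in the appendix of the full version of [3], determines the form of the queue by tracing labels back to the scans that produced them. It starts from a tabulated execution and passes through six cases and 29 numbered relations. The second counts the scans.

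The proof below needs no such history. It proceeds from the far end of the network toward the origin, and rests on the observation that **old labels need only be bounded from below**: a label exceeding every forthcoming offer might as well be infinite. One threshold then guarantees both that offers are accepted and that entering nodes go on top, and the same induction gives the count. The network and the theorem are due to Chen and Powell. Making a subnetwork be processed twice is the usual pattern in such examples, as in Johnson [4] and in [5, 7]. The contribution of this note is the induction hypothesis of Lemma 1.

Section 1 proves the exponential bound. Section 2, which is independent of it, treats the polynomial variant from [3]. Section 3 concludes.

## 1 An Example with Exponentially Many Scans

Fix an integer $m\ge 1$. The network has nodes $0,1,\dots,3m+1$. For $1\le k\le m$, *level* $k$ consists of
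$$a_k=2k-1,\qquad b_k=2k,\qquad c_k=2m+k.$$
Level $m+1$ consists of $a_{m+1}=3m+1$ alone, and the origin is also called $b_0$. There is no node $b_{m+1}$; wherever that symbol would occur below, it is to be omitted, along with the corresponding arc or offer. For $1\le k\le m+1$, put $w_k=10\cdot 2^{m-k}-4$. Thus
$$w_{m+1}=1,\qquad w_k=2w_{k+1}+4\quad(1\le k\le m).$$

Table 1 lists all $6m$ arcs. Substituting the value of $w_{k+1}$ gives exactly the lengths in Table 2 of [3].

| Node | Successors, in order | Respective arc lengths, with $w=w_{k+1}$ |
|---|---|---|
| $a_k\ \ (1\le k\le m)$ | $c_k,\ \ b_{k+1},\ \ a_{k+1},\ \ b_k$ | $2w+3,\ \ 2w+2,\ \ w+2,\ \ 1$ |
| $b_k\ \ (0\le k\le m)$ | $b_{k+1},\ \ a_{k+1}$ | $w+1,\ \ 1$ |

Table 1: The Chen–Powell network

Throughout this section, **SLF** examines successors in nonincreasing order of arc length. The lengths in each row strictly decrease, so this is the order shown.

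Queues are written with the top node on the left. Let $N_k$ be the set of nodes of level at least $k$. No arc leaves $N_k$, so scanning nodes of $N_k$ changes no label outside $N_k$.

**Lemma 1.** *Let $1\le k\le m+1$. Suppose that an iteration begins with $Q=(a_k,b_k,S)$ and $d(a_k)=x$, where $S$ is a possibly empty list, and that*

*(i) $S$ contains no node of $N_k$;*

*(ii) the top node of $S$, if any, and all nodes of $N_k\setminus\{a_k\}$ have labels at least $x+w_k$.*

*Then the algorithm reaches $Q=S$ after scanning each node of level $j$ exactly $2^{j-k}$ times, for $k\le j\le m+1$, and no other node. Every label assigned on the way exceeds $x$.*

**Proof:** We use downward induction on $k$. For $k=m+1$, one iteration removes $a_{m+1}$, which has no successors, and leaves $Q=S$. Now let $k\le m$ and $w=w_{k+1}$, so that the bound in (ii) is $x+2w+4$.

The scan of $a_k$ first offers
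$$x+2w+3,\qquad x+2w+2,\qquad x+w+2$$
to $c_k,\ b_{k+1},\ a_{k+1}$, none of which is in $Q$. These offers decrease, and by (ii) they are below the labels of their recipients and of the top node $b_k$. Hence each is accepted and its recipient goes on top. The last offer lowers $d(b_k)$ to $x+1$ without moving $b_k$. We now have
$$Q=(a_{k+1},b_{k+1},c_k,b_k,S),\qquad d(a_{k+1})=x+w+2.$$
Node $c_k$ and all nodes of $N_{k+1}\setminus\{a_{k+1}\}$ have labels at least $x+2w+2=(x+w+2)+w$. The induction hypothesis therefore applies, with $(c_k,b_k,S)$ in place of $S$. It leads to $Q=(c_k,b_k,S)$ and assigns only labels exceeding $x+w+2$. At that point,
$$d(a_{k+1})=x+w+2,\quad\text{and all other labels in }N_{k+1}\text{ are larger.}\tag{1}$$

Next $c_k$, which has no successors, is scanned. Then $b_k$, whose label is still $x+1$, offers $x+w+2$ to $b_{k+1}$ and $x+2$ to $a_{k+1}$. Neither is in $Q$, and both accept by (1). Both go on top, because the offers decrease and the top node of $S$, if any, still has a label at least $x+2w+4$. Thus
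$$Q=(a_{k+1},b_{k+1},S),\qquad d(a_{k+1})=x+2.$$
The top node of $S$, if any, and all nodes of $N_{k+1}\setminus\{a_{k+1}\}$ have labels at least $(x+2)+w$. So the induction hypothesis applies again and leads to $Q=S$.

Each node of level $k$ was scanned once, and each node of level $j>k$ was scanned $2\cdot 2^{j-k-1}$ times. No other node was scanned, and every label assigned exceeded $x$. □

**Theorem 2** (Chen and Powell [3]). *Let $m\ge1$, and apply **SLF** to the network of Table 1, examining successors in nonincreasing order of arc length. For $k=1,\dots,m$, each of the nodes $2k-1$ and $2k$ is scanned exactly $2^{k-1}$ times. The total number of scans is $2^{m+2}-2$, where $|N|=3m+2$.*

**Proof:** Scanning the origin gives $Q=(a_1,b_1)$, $d(a_1)=1$ and $d(b_1)=1+w_1$, with all other labels in $N_1$ infinite. Apply Lemma 1 with $k=1$, $x=1$ and $S$ empty. The algorithm stops after scanning each node of level $j$ exactly $2^{j-1}$ times. Including the origin, this makes $1+3(2^m-1)+2^m=2^{m+2}-2$ scans. □

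## 2 A polynomial scanning order

The **SLF-SAF** (*shortest arc first*) strategy of [3] is **SLF** with successors examined in nondecreasing order of arc length. For completeness we prove the bound that Chen and Powell give for it. The argument follows theirs, with one adjustment. The common label in the proof of Lemma 3 is taken in [3] to be constant. It can in fact increase, and it is enough that it never decreases.

Call a node of $Q$ a *front node* if, at its latest entry, it was put on top of a nonempty queue. Call it a *rear node* otherwise. Front nodes always precede rear nodes, and rear nodes leave in their order of entry. A *run* consists of the scan of a rear node and all the scans of front nodes that immediately follow it.

**Lemma 3.** *With nonnegative arc lengths, **SLF-SAF** scans no node twice in a run.*

**Proof:** We claim that when a node $i$ is removed, all remaining front nodes have label $d(i)$. This holds at the start of a run, when there are no front nodes.

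Suppose it holds for $i$. The offers made by $i$ are nondecreasing and at least $d(i)$. Each offer is therefore at least the label of every current front node, since that label is either $d(i)$ or an earlier offer. So no front node has its label lowered, and a node placed ahead of a front node must have the same label as that node. After the scan, the front nodes thus share one label, which is at least $d(i)$.

This proves the claim by induction, and shows that the nodes of a run are scanned with nondecreasing labels. A node can be scanned again only with a strictly smaller label, so this cannot happen within the run. □

**Theorem 4** (Chen and Powell [3]). *With nonnegative arc lengths, **SLF-SAF** takes $O(|N|^2|A|)$ time.*

**Proof:** Sorting the successor lists once costs $O(|A|\log|N|)$. By Lemma 3 a run examines each arc at most once, so it costs $O(|A|)$.

Group the runs into consecutive *passes*. A pass begins when $Q$ consists of some $r\le|N|$ rear nodes, and it comprises the $r$ runs that start with these nodes. At the beginning of a pass, let $p$ be a node of $Q$ with the least label, say $\mu$. Since lengths are nonnegative, every later offer is at least $\mu$. Hence $p$ is scanned during this pass and never returns to $Q$. There are therefore at most $|N|$ passes and at most $|N|^2$ runs. □

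## 3 Conclusion

On the Chen–Powell network, with successors examined in nonincreasing order of arc length, **SLF** carries out a recursion: scan $a_k$, process the later levels, scan $c_k$ and $b_k$, and process the later levels again. During the first call, the large label of $c_k$ hides the small label of $b_k$ from the **SLF** test. The labels left by that call are then large enough for the second call to repeat it. Lemma 1 expresses both facts through the single threshold $x+w_k$, so the labels left by earlier calls never have to be reconstructed.
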